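# INADMISSIBILITY OF CONFIDENCE INTERVALS AFTER MODEL SELECTION IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Summary**

In normal linear regression with unknown variance, many confidence intervals coincide with the usual interval whenever a preliminary test rejects. We prove that every such interval of the standard equivariant form is strongly inadmissible, apart from the usual interval itself, provided that the estimators of the tested parameter and of the parameter of interest are correlated. The argument is local, so it also covers selection by AIC, BIC or $C_p$ among any number of regressors. The interval reported after such selection can be replaced by a set with the same length in every sample and strictly larger coverage at every parameter value. It can also be replaced by a set with the same coverage and strictly smaller expected length at every parameter value. For zero correlation, we find exactly when the naive interval is strongly admissible.

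*Keywords:* admissibility; confidence interval; model selection; preliminary test; uncertain prior information.

## 1. Introduction

Let $Y=X\beta+\varepsilon$, where $X$ is a known $n\times p$ matrix of rank $p$, $\varepsilon\sim N(0,\sigma^2I_n)$, and $\beta$ and $\sigma^2$ are unknown. Assume that $m=n-p\ge1$. We want a confidence set for $\theta=a^T\beta$, where $a\neq 0$. Write $\hat\Theta$ for the least squares estimator of $\theta$, $\sigma^2v_{11}$ for its variance, and $m\hat\sigma^2$ for the residual sum of squares. The usual interval is
$$I=\big[\hat\Theta\pm t(m)\sqrt{v_{11}}\,\hat\sigma\big],$$
where $t(m)$ is the $1-\alpha/2$ quantile of the $t_m$ distribution.

We use the framework of Joshi (1969). A procedure is a measurable function $\varphi(Y,\theta)\in[0,1]$, the probability of including $\theta$. Its length is $\int\varphi(Y,\theta)\,d\theta$. Consider competitors whose coverage probability is at least that of $\varphi$ for all $(\beta,\sigma^2)$.

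- $\varphi$ is *weakly admissible* if every such competitor that is no longer in any sample equals $\varphi$ almost everywhere.
- $\varphi$ is *strongly admissible* if every such competitor whose expected length is no larger for any $(\beta,\sigma^2)$ equals $\varphi$ almost everywhere.

Kabaila, Giri & Leeb (2010) showed that no member of a certain class $\mathcal D$ improves on $I$. This class contains the naive interval reported after a preliminary test, and the intervals of Kabaila & Giri (2009) that use uncertain prior information. Leeb & Kabaila (2017) showed that no procedure at all improves on $I$ when lengths are compared in expectation given $\hat\sigma$. These results leave open whether the other members of $\mathcal D$ are admissible alternatives to $I$. The poor minimum coverage of naive intervals (Kabaila & Leeb, 2006) does not settle this, since a competitor must match the whole coverage function.

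For point estimation the corresponding answer is classical. Preliminary test estimators are inadmissible (Sclove, Morris & Radhakrishnan, 1972), and admissible estimators of a normal mean with known variance are generalized Bayes, hence analytic (Brown, 1971). For confidence sets, Brown & Cohen (1995) found complete classes of monotone procedures in one-parameter families. Those results do not cover nuisance parameters or unknown variance. Nor does lack of smoothness by itself imply inadmissibility here, as Theorem 3 shows.

Section 2 describes the procedures considered, Section 3 gives the main result, and Section 4 treats zero correlation.

## 2. Description of the class $\mathcal R$

Let $\tau=c^T\beta-c_0$, where $a$ and $c$ are linearly independent. Let $\hat\tau$ be its least squares estimator, with variance $\sigma^2v_{22}$, and let $\rho$ be the correlation between $\hat\Theta$ and $\hat\tau$. For a candidate value $\theta$, put
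$$e=\frac{\hat\Theta-\theta}{\hat\sigma\sqrt{v_{11}}},\qquad x=\frac{\hat\tau}{\hat\sigma\sqrt{v_{22}}}.$$
Call a Borel set $S\subset\mathbb R^2$ *reverting* if, for some $d,t_0>0$, it agrees with the strip $\{|e|\le t_0\}$ on $\{|x|\ge d\}$. The class $\mathcal R$ consists of the confidence sets
$$C_S=\{\theta:(e,x)\in S\},\qquad S\text{ reverting}.$$

The members of $\mathcal D$ are the intervals
$$J(b,s)=\big[\hat\Theta-\sqrt{v_{11}}\,\hat\sigma\,b(x)\pm\sqrt{v_{11}}\,\hat\sigma\,s(|x|)\big].$$
Here $b$ is odd, $s$ is positive, both are bounded with finitely many discontinuities, and $(b(x),s(|x|))=(0,t(m))$ for $|x|\ge d$. Thus $\mathcal D\subset\mathcal R$.

Two reflections govern admissibility in $\mathcal R$:
$$T_1(e,x)=(-e,x),\qquad T_2(e,x)=(-e,x-2\rho e).$$
The first reflects the candidate value about $\hat\Theta$ with the data held fixed. The second reflects $\hat\Theta$ about the candidate value with the sufficient statistic for the nuisance parameters held fixed. A set is *$T_j$-symmetric* if it is invariant under $T_j$ up to a null set.

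To cover selection among many models, we say that a confidence set $C$ is *locally equal to* $C_S$ if the following holds. There is a vector $\psi=(\psi_1,\dots,\psi_k)$ of affine functions of $\beta$, with $\psi_1=\tau$, whose coefficient vectors together with $a$ are linearly independent. There are also $\epsilon>0$ and $\psi^*\in\mathbb R^k$, with $\psi^*_1=0$, such that
$$C=C_S\quad\text{whenever }|\hat\psi-\psi^*|<\epsilon\text{ and }\hat\sigma<\epsilon .$$
Nothing is assumed about $C$ for other samples. Taking $k=1$ shows that $C_S$ is locally equal to itself.

## 3. Main result

**Theorem 1.** *Suppose that $\rho\ne0$, and that $C$ has finite expected length and is locally equal to $C_S\in\mathcal R$.*

*(a) If $S$ is not $T_1$-symmetric, there is a nonrandomized confidence set with the same length as $C$ in every sample and strictly larger coverage probability for all $(\beta,\sigma^2)$.*

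*(b) If $S$ is not $T_2$-symmetric, there is a nonrandomized confidence set with the same coverage probability as $C$ and strictly smaller expected length, for all $(\beta,\sigma^2)$.*

*(c) At least one of (a) and (b) applies unless $S=\{|e|\le t_0\}$ up to a null set. If both apply, a single nonrandomized set strictly improves both coverage and expected length for all $(\beta,\sigma^2)$.*

Appendix A contains the proof. It establishes existence only: it does not estimate the gain or show that the improved sets are intervals.

The next theorem, proved in Appendix B, supplies the converses that we need. Part (b) removes the conditioning on $\hat\sigma$ from the scalar result of Leeb & Kabaila (2017); see their Remark 3.5.

**Theorem 2.** *(a) Every interval centred at $\hat\Theta$, with any finite measurable length, is weakly admissible. (b) The interval $I$ is strongly admissible.*

Together, the two theorems identify the admissible members of $\mathcal D$.

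**Corollary 1.** *An interval $J(b,s)\in\mathcal D$ is weakly admissible if and only if $b=0$ almost everywhere. When $\rho\ne0$, it is strongly admissible if and only if it equals $I$ almost everywhere.*

So when $\rho\ne0$, every Kabaila–Giri interval other than $I$ is strongly inadmissible, however large $d$ is and however $b$ and $s$ are optimized.

Now let $\psi$ be as in Section 2. For example, its components may be the coefficients of $k$ optional regressors. For $M\subset\{1,\dots,k\}$, let $\hat\Theta_M$ and $\mathrm{RSS}_M$ be the estimator of $\theta$ and the residual sum of squares under the restrictions $\psi_l=0$, $l\in M$. Given $\Lambda>0$, select $M$ by minimizing
$$n\log\mathrm{RSS}_M-\Lambda|M|\qquad\text{or}\qquad \mathrm{RSS}_M/\hat\sigma^2-\Lambda|M|.$$
These criteria include AIC, BIC and $C_p$. For the selected $M$, report
$$\big[\hat\Theta_M\pm c_M\sqrt{\mathrm{RSS}_M}\,\big]\qquad\text{or}\qquad\big[\hat\Theta_M\pm c_M\hat\sigma\big],\tag{1}$$
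where the $c_M$ are arbitrary positive constants. This covers the naive interval and versions of it with inflated critical values.

**Corollary 2.** *The interval (1) is weakly admissible if and only if $\hat\Theta$ is uncorrelated with every $\hat\psi_l$. Otherwise it admits each of the improvements in Theorem 1(a), (b) and (c).*

Both corollaries are proved in Appendix C.

## 4. Admissibility result for zero correlation

Fix a critical value $q>0$. The naive interval equals $I$ when $|x|>q$. When $|x|\le q$, it equals the usual $1-\alpha$ interval in the model with $\tau=0$. For $\rho=0$, the latter interval is
$$\Big[\hat\Theta\pm t(m+1)\sqrt{v_{11}}\,\hat\sigma\sqrt{(m+x^2)/(m+1)}\Big].$$

**Theorem 3.** *The naive interval is strongly admissible if and only if $\rho=0$ and*
$$q^2\ \ge\ (m+1)\frac{t(m)^2}{t(m+1)^2}-m.\tag{2}$$

Thus the condition $\rho\ne0$ cannot be dropped from Theorem 1 or Corollary 1. When (2) is strict, the admissible interval is a discontinuous function of the data. Cohen (1968) studied the related question for tests that sometimes pool sums of squares. Theorem 3 is proved in Appendix D.

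## Appendix A: Proof of Theorem 1

We prove three lemmas and then apply them. The main step shows that, if no improvement exists, there is a nonconstant analytic Lagrange multiplier. Reversion makes this multiplier periodic, and periodicity forces $S$ to be symmetric.

**Lemma 1.** *Let $D\subset\mathbb R^2$ be open and convex. Let each $G_n(\xi)$ be a constant plus a finite sum of terms $c\,e^{z\cdot\xi}$ with $c>0$ and $z_2<0$. Suppose that $\sup_nG_n<\infty$ pointwise on $D$, and that all $G_n$ vanish at one point of $D$. Then a subsequence converges locally uniformly to a real-analytic function $G$.*

*Moreover, let $\tilde G$ be real-analytic on a connected open set $\tilde D$ and agree with $G$ on a nonempty open set. Then $\partial_2\tilde G\le0$ throughout $\tilde D$.*

*Proof.* The $G_n$ are convex, so they and their gradients are locally uniformly bounded. Let $\zeta\in\mathbb C^2$ with $|\zeta_1|,|\zeta_2|\le\epsilon$. The inequality $|e^w-1-w|\le2(\cosh|w|-1)$ gives
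$$|G_n(\xi+\zeta)-G_n(\xi)-\nabla G_n(\xi)\cdot\zeta|\le\sum_{\pm,\pm}\big\{G_n(\xi+(\pm\epsilon,\pm\epsilon))-G_n(\xi)\big\}.$$
Montel's theorem yields the first assertion, with convergence of derivatives.

Fix $\xi_0$ near which $G=\tilde G$. We have $-\partial_2G_n(\xi)=\int e^{z\cdot(\xi-\xi_0)}\nu_n(dz)$ for positive measures $\nu_n$. These transforms are uniformly bounded near $\xi_0$. By tightness and uniform integrability, $-\partial_2\tilde G$ has the same representation near $\xi_0$, with a positive measure $\nu$.

Landau's theorem says that a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II). Apply it along line segments. If the representation holds near one point of an open disc in $\tilde D$, it then holds on the whole disc. By connectedness it holds on $\tilde D$. ∎

Fix $0<\varrho<1$ and put $\bar\varrho=\sqrt{1-\varrho^2}$. Let $\Omega=\mathbb R^2\times(0,\infty)$, with points $f=(g,h,r)$ and measure $d\mu=r^{m-1}dg\,dh\,dr$. Define
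$$P_1f=(h,r),\qquad P_2f=\Big(\frac{h-\varrho g}{\bar\varrho},\sqrt{g^2+r^2}\Big),$$
$$T_1f=(-g,h,r),\qquad T_2f=(-g,h-2\varrho g,r).$$
Each $T_j$ preserves $\mu$ and $P_j$. The *$j$th marginal* of an integrable function $u$ is the image of $u\,d\mu$ under $P_j$. On the half-plane $\{(y,s):s>0\}$, define
$$p_{\eta,\lambda}(y,s)=\exp[-\lambda\{(y-\eta)^2+s^2\}],\qquad\eta\in\mathbb R,\ \lambda>0.$$

Let $A\subset\Omega$ be a Borel set invariant under dilations. Suppose that, for some $\kappa,d_1>0$, it agrees with $A_0=\{|g|\le\kappa r\}$ on $\{|h|>d_1r\}$. Let $B=\{f\in\Omega:|f|<\epsilon\}$, for any $\epsilon>0$.

**Lemma 2.** *Let $\{i,j\}=\{1,2\}$ and suppose that $A$ is not $T_j$-symmetric. Then there is a function $u$, vanishing outside $B$, such that $0\le1_A+u\le1$, the $j$th marginal of $u$ is zero, and*
$$(-1)^i\int u\,(p_{\eta,\lambda}\circ P_i)\,d\mu>0\quad\text{for all }(\eta,\lambda).$$

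*Proof.* Put $E=A$ if $i=2$, and $E=\Omega\setminus A$ if $i=1$. Let
$$\mathcal U=\{u\in L^\infty(B,\mu):0\le1_E+u\le1\}.$$
This set is convex and weak\* compact. After a change of sign when $i=1$, we need $u\in\mathcal U$ with zero $j$th marginal and with every integral $\int u\,(p_{\eta,\lambda}\circ P_i)\,d\mu$ positive.

It is enough to make all these integrals nonnegative and the one at a prescribed $(\eta_0,\lambda_0)$ positive. Positivity then holds on a neighbourhood of that point. Countably many such neighbourhoods cover the parameter space, and we take a convex combination of the corresponding functions with positive weights. Suppose, for a contradiction, that this cannot be done for some $(\eta_0,\lambda_0)$. Write $p_0=p_{\eta_0,\lambda_0}$.

*Step 1: geometry.* In the coordinates $(g,P_jf)$, the map $T_j$ is $g\mapsto-g$, and $A_0$ meets each fibre of $P_j$ in a symmetric interval. Let $s(f)$ be the second coordinate of $P_if$. On each fibre of $P_j$, it is a strictly monotone function of $|g|$.

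For $w=(y,s)$, put $w^\pm=(y\pm\omega s,s)$, where
$$\omega=2\varrho\kappa\ \text{ if }i=1,\qquad\omega=\frac{2\varrho\kappa}{\bar\varrho\sqrt{1+\kappa^2}}\ \text{ if }i=2.$$
For either sign, substituting $|g|=\kappa r$ shows that some $f\in\partial A_0$ has $P_if=w$ and $P_iT_jf=w^\pm$.

Choose $K_0>0$ so that points of $\partial A_0$ whose $P_i$-image has $|y|>K_0s$ satisfy $|h|>d_1r$. Then choose $K>K_0+2\omega$ so large that
$$E^*=\{f\in E:\ T_jf\notin E,\ \ P_if\text{ and }P_iT_jf\text{ lie in }\{|y|<Ks\}\}$$
has positive measure. Call $w$ *good* if $K_0s<|y|<2Ks$ and $s<2$. The problem is invariant under dilations, so we may assume that $B$ contains every point of $\partial A_0$ with a good $P_i$-image.

*Step 2: approximate multipliers.* We use a separation argument of the kind introduced by Stein (1955). Let $L_0(u)=\int u\,(p_0\circ P_i)\,d\mu$. Let $L_1,L_2,\dots$ list the functionals $\int u\,(p_{\eta,\lambda}\circ P_i)\,d\mu$ for rational $(\eta,\lambda)$, and $\pm\int u\,(1_Q\circ P_j)\,d\mu$ for rational rectangles $Q$.

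Fix an integer $n\geq 1$. By compactness, there is $N$ such that no $u\in\mathcal U$ satisfies $L_0(u)\ge1/n$ and $L_1(u),\dots,L_N(u)\ge0$. Strict separation gives $c_l\ge0$ with
$$c_0(L_0-1/n)+\sum_{l=1}^Nc_lL_l<0\quad\text{on }\mathcal U.$$
Taking $u=0$ shows that $c_0>0$. Divide by $c_0$ and maximize over $u$ to obtain
$$\int_{B\cap E}(F_n\circ P_j-G_n\circ P_i)_+\,d\mu+\int_{B\setminus E}(G_n\circ P_i-F_n\circ P_j)_+\,d\mu\le\frac1n.\tag{3}$$
Here $F_n$ is bounded and measurable, and $G_n$ is $p_0$ plus a finite nonnegative combination of the $p_{\eta,\lambda}$.

*Step 3: choice of scale.* Let $\Gamma=\{|y|\le Ks,\ 1/2\le s\le1\}$, and let $o_n(t)$ be the maximum minus the minimum of $G_n$ on $t\Gamma$. Since $G_n$ is bounded, $t^{m+2}o_n(t)$ attains its maximum over $(0,1]$ at some $t_n$. Every $p_{\eta,\lambda}$ decreases in $s$, so
$$t_n^{m+2}o_n(t_n)\ge o_n(1)\ge p_0(0,1/2)-p_0(0,1)>0.$$
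Replace $G_n(w)$ and $F_n(w)$ by
$$\frac{G_n(t_nw)-G_n(0,t_n)}{o_n(t_n)}\quad\text{and}\quad\frac{F_n(t_nw)-G_n(0,t_n)}{o_n(t_n)}.$$
The set $E$ is invariant under dilations, $\mu$ is homogeneous of degree $m+2$, and $t_nB\subset B$. Hence the left side of (3) still tends to zero.

Pass to a subsequence along which the integrands tend to zero outside a null set $\mathcal N$. Then
$$\limsup_n\{G_n(P_if')-G_n(P_if)\}\le0\tag{4}$$
whenever $f,f'\in B\setminus\mathcal N$, $f\in E$, $f'\notin E$ and $P_jf=P_jf'$.

The new $G_n$ vanishes at $(0,1)$. Its oscillation is one on $\Gamma$ and at most $t^{-(m+2)}$ on $t\Gamma$ for $t\le1$. It also decreases in $s$. Therefore the set $\{w:\sup_nG_n(w)<\infty\}$ contains
$$V=\{|y|<K\min(s,1)\}.$$
In the coordinates $\xi=(y,y^2+s^2)$, the $G_n$ have the form required by Lemma 1, and this set is convex. Let $D$ be its interior.

*Step 4: a nonconstant limit.* Suppose that $w$ and $w'=w^\pm$ are both good. They are the $P_i$-images of the two endpoints of $A_0$ on one fibre of $P_j$. Near each endpoint, $E$ occupies one side of $\partial A_0$ and its complement occupies the other. By Fubini's theorem, there are pairs $(f,f')$ to which (4) applies, with $(P_if,P_if')$ arbitrarily close to $(w,w')$.

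If $w\in D$, it follows that $w'\in\overline D$. The same is true for all nearby $w$, so convexity gives $w'\in D$. Every point of $\Gamma\setminus V$ is good and equals $w^\pm$ for a good $w\in V$. Hence $\Gamma\subset D$.

By Lemma 1, a subsequence of $G_n$ converges locally uniformly on $D$ to an analytic function $G$. Its oscillation on $\Gamma$ is one, so it is not constant.

*Step 5: the limit does not depend on $y$.* Apply (4) to the pairs in Step 4, in both orders. This gives
$$G(y+\omega s,s)=G(y,s)\tag{5}$$
for $K_0s<y<(K-\omega)s$ and $s<1$. By analyticity, (5) holds whenever both points lie in $W=\{|y|<Ks,\ s<1\}$. So the restriction of $G$ to $W$ extends to an analytic function $\tilde G$ on $\mathbb R\times(0,1)$ satisfying (5).

Lemma 1 gives $\partial_s\tilde G\le0$. Differentiating the periodicity relation, we find that for every integer $l$,
$$0\ge(\partial_s\tilde G)(y+l\omega s,s)=\partial_s\tilde G(y,s)-l\omega\,\partial_y\tilde G(y,s).$$
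Thus $\partial_y\tilde G=0$. On $W$, the function $G$ is therefore a nonconstant, nonincreasing, analytic function of $s$. Hence it is strictly decreasing.

*Step 6: the contradiction.* By (4), we now have $s(f)\le s(f')$ for every pair to which (4) applies and whose $P_i$-images lie in $W$. The set $E^*$ has positive measure and is invariant under dilations. So some fibre of $P_j$ contains $f_1,f_2\in E^*$ with different values of $|g|$, such that $f_1,f_2,T_jf_1,T_jf_2$ all lie in $(B\cap P_i^{-1}W)\setminus\mathcal N$. Then
$$s(f_1)\le s(T_jf_2)=s(f_2)\le s(T_jf_1)=s(f_1).$$
This contradicts the strict monotonicity of $s(f)$ in $|g|$. ∎

We remove the randomization by the extreme point method of Lindenstrauss (1966).

**Lemma 3.** *Every measurable function $B\to[0,1]$ has the same two marginals as the indicator of some subset of $B$.*

*Proof.* The $[0,1]$-valued functions with the given marginals form a convex, weak\* compact set. Let $\chi$ be an extreme point. If $\chi$ is not an indicator, then $N=\{\delta<\chi<1-\delta,\ r>\delta\}$ has positive measure for some $\delta>0$.

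In the coordinates $(g,h,r^2)$, define
$$\mathsf a_t(g,h,r^2)=(g+t,h,r^2),\qquad \mathsf b_t(g,h,r^2)=(g+t,\ h+\varrho t,\ r^2-2gt-t^2).$$
Both maps preserve Lebesgue measure in these coordinates. The first preserves $P_1$ and the second preserves $P_2$. Applying
$$\mathsf b_t,\ \mathsf a_{2t},\ \mathsf b_t,\ \mathsf a_{-t},\ \mathsf b_{-2t},\ \mathsf a_{-t}$$
in this order returns each point to itself. For $t\ne0$, the six points visited are distinct. Let $\Phi_0,\dots,\Phi_5$ be the successive compositions, with $\Phi_0$ the identity.

For small $t\ne0$, the set $\bigcap_l\Phi_l^{-1}N$ has positive measure. Choose a subset $Q$ of positive measure whose six images are disjoint, and put
$$v=r^{2-m}\sum_{l=0}^5(-1)^l1_{\Phi_lQ}.$$
Pairing terms along the $\mathsf a$-steps shows that the first marginal of $v$ is zero. Pairing along the $\mathsf b$-steps does the same for the second. A small multiple of $v$ can thus be both added to and subtracted from $\chi$, contrary to extremality. ∎

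*Proof of Theorem 1.* Let $H_0$ be the linear function of $\hat\psi$ with variance $\sigma^2$ that is most correlated with $\hat\Theta$. Let $\varrho$ be this correlation. We have $\varrho>0$ because $\rho\ne0$, and $\varrho<1$ by linear independence.

Write $\hat\psi=Z+H_0\gamma$, where $\gamma=\operatorname{Cov}(\hat\psi,H_0)/\sigma^2$. Then $Z$ is independent of $(\hat\Theta,H_0,\hat\sigma)$, and $\varrho\gamma_1=\rho\sqrt{v_{22}}\ne0$. Put
$$g=(\hat\Theta-\theta)/\sqrt{v_{11}},\qquad h=\hat\tau/\gamma_1=H_0+Z_1/\gamma_1,\qquad r=\sqrt m\,\hat\sigma.$$
In these coordinates, $S$ defines a set $A$ of the kind considered in Lemma 2. The reflections on $\Omega$ correspond to those of Section 2.

Let $Z^*$ be the value of $Z$ when $\hat\psi=\psi^*$. Choose $B$ and a neighbourhood $O$ of $Z^*$ so small that $C=C_S$ whenever $Z\in O$ and $(h,r)\in P_1B$. Note that $P(Z\in O)>0$ for every $(\beta,\sigma^2)$. For $u$ as in Lemma 2, add $u(g,h,r)1_O(Z)$ to the indicator of $C$.

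Condition on a value of $Z$ in $O$. At the true $\theta$, the pair $(g,h)$ is normal with means $(0,\eta)$ for some $\eta$, variances $\sigma^2$ and correlation $\varrho$. It is independent of $r$. Put $\lambda=1/(2\sigma^2)$. The changes in conditional expected length and conditional coverage are, respectively, positive multiples of
$$\int u\,(p_{\eta,\lambda}\circ P_1)\,d\mu\qquad\text{and}\qquad\int u\,(p_{\eta/\bar\varrho,\lambda}\circ P_2)\,d\mu.$$
The change in length for a given sample is $\sqrt{v_{11}}\int u\,dg$.

Lemma 2 with $(i,j)=(2,1)$, followed by Lemma 3, gives (a) for almost every sample. On the exceptional null set we retain $C$. The choice $(i,j)=(1,2)$ gives (b). If both apply, average the two functions $u$ before using Lemma 3.

Finally, suppose that $S$ has both symmetries. Up to a null set, it is invariant under all iterates of
$$T_1T_2(e,x)=(e,x-2\rho e).$$
For $e\ne0$, these iterates eventually reach $\{|x|\ge d\}$. Hence $S=\{|e|\le t_0\}$ up to a null set. ∎

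## Appendix B: Proof of Theorem 2

Take $v_{11}=1$. In canonical form, the data are independent normal vectors $(\hat\Theta,Z,V)\in\mathbb R\times\mathbb R^{p-1}\times\mathbb R^m$. Their means are $(\theta,\delta,0)$ and their covariance matrices are $\sigma^2$ times the identity.

Write $g=\hat\theta-\theta$ and $\pi(\theta)=e^{-|\theta|/L}$, where $L\ge1$. Integrals are with respect to Lebesgue measure in $(\hat\theta,z,v,\theta)$. The letter $K$ denotes constants that do not depend on $L$ or $\lambda$. Both parts use the limiting Bayes method of Blyth (1951) and Joshi (1969).

*Proof of (a).* Let the interval have half-length $w=w(Y)$ and indicator $\varphi$. Let $\varphi+u$ be a competitor that is never longer. Integrating the length inequality, and the coverage inequality at $\delta=0$ and $\sigma^2=1/2$, gives
$$\int u\,e^{-|z|^2-|v|^2}\big\{\pi(\hat\theta)e^{-w^2}-\pi(\theta)e^{-g^2}\big\}\le0.$$
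The integral converges absolutely because $\int|u|\,d\theta\le4w$.

Since $u(g^2-w^2)\ge0$, the integrand can be negative only if $|g^2-w^2|\le|g|/L$. This implies $\big||g|-w\big|\le1/L$. There, its negative part is at most
$$e^{-|z|^2-|v|^2}|\pi(\hat\theta)-\pi(\theta)|e^{-g^2}\le KL^{-1}\pi(\hat\theta)e^{-|z|^2-|v|^2}.$$
So the negative part has integral $O(1/L)$. Let $L\to\infty$ and apply Fatou's lemma to the positive part. We obtain
$$\int|u|\,e^{-|z|^2-|v|^2}\,|e^{-w^2}-e^{-g^2}|=0.$$
Thus $u=0$ almost everywhere. ∎

Part (b) is the case $\kappa=t(m)^2/m$, $\ell_1=\infty$ of the next lemma, whose general form is needed for Theorem 3. We compare length and coverage at different variances, and mix over $\delta$ to make the two laws of $Z$ agree. This device comes from testing theory (Lehmann & Stein, 1948; Kiefer & Schwartz, 1965).

**Lemma 4.** *Suppose that $\varphi$ has length at most a constant times $|z|+|v|$. Suppose that $\varphi+u$ is a procedure with no smaller coverage and no larger expected length, for all parameter values. Fix $\kappa>0$, $\delta$ and $0<\ell_1\le\infty$, and put*
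$$\ell=|z-\delta|^2+|v|^2+\min(\kappa|v|^2,g^2).$$
*If $\varphi=1\{g^2\le\kappa|v|^2\}$ almost everywhere on $\{u\ne0,\ \ell<\ell_1\}$, then $u=0$ almost everywhere on $\{\ell<\ell_1\}$.*

*Proof.* Suppose not. The essential infimum $\ell_0$ of $\ell$ on $\{u\ne0\}$ is then less than $\ell_1$. By lowering $\ell_1$, we may assume that it is finite. Let $\lambda\ge1$.

Take the length inequality at $\sigma^2=1/\{2\lambda(1+\kappa)\}$. Integrate it against $\pi$, and against the $N(\delta,\kappa\sigma^2I)$ distribution for the mean of $Z$. Take the coverage inequality at variance $1/(2\lambda)$ and nuisance mean $\delta$, and integrate it against $\pi$. Together these give $\int u\Delta\le0$, where
$$\Delta=e^{-\lambda(|z-\delta|^2+|v|^2)}\big\{\tilde\pi(\hat\theta)e^{-\lambda\kappa|v|^2}-\pi(\theta)e^{-\lambda g^2}\big\}.$$
Here $\tilde\pi$ is $\pi$ convolved with a centred normal density of variance at most $1/2$. Jensen's inequality gives
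$$|\log\{\tilde\pi(\hat\theta)/\pi(\theta)\}|\le(1+|g|)/L.$$

On $\{\ell\ge\ell_1\}$, use $-\varphi\le u\le1$ and the bound on the length of $\varphi$. The integral of $(u\Delta)_-$ over this set is at most $KLe^{-\lambda\ell_1}$.

On $\{\ell<\ell_1\}$, we have $u(g^2-\kappa|v|^2)\ge0$. So $u\Delta<0$ requires $\big|g^2-\kappa|v|^2\big|\le(1+|g|)/L$. For fixed $g$, this confines $|v|$ to an interval of length at most $K\sqrt{(1+|g|)/L}$. On that set, almost everywhere,
$$(u\Delta)_-\le L^{-1}\pi(\theta)\,e^{1+|g|}\,e^{-(\lambda-1)\ell_0}\,e^{-(|z-\delta|^2+|v|^2+g^2)}.$$
Its integral is therefore at most $KL^{-1/2}e^{-\lambda\ell_0}$.

Choose $L=e^{\lambda(\ell_1-\ell_0)/2}$ and put $\ell_2=\ell_0+(\ell_1-\ell_0)/4$. Then
$$\int(u\Delta)_+\le\int(u\Delta)_-\le Ke^{-\lambda\ell_2}.\tag{6}$$
By the definition of $\ell_0$, there are $\epsilon>0$ and a bounded set of positive measure on which
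$$|u|\ge\epsilon,\qquad\ell\le\ell_2-\epsilon,\qquad\big|g^2-\kappa|v|^2\big|\ge\epsilon.$$
On this set, $u\Delta\ge(\epsilon/2)e^{-\lambda(\ell_2-\epsilon)}$ for all large $\lambda$. This contradicts (6). ∎

## Appendix C: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The set $S$ for $J(b,s)$ is $T_1$-symmetric exactly when $b=0$ almost everywhere. For $\rho\ne0$, both assertions follow from Theorems 1 and 2.

For $\rho=0$, the estimator $\hat\Theta$ is independent of $(\hat\tau,\hat\sigma)$. Replacing $b$ by zero then preserves length and strictly increases coverage, unless $b=0$ almost everywhere. Theorem 2(a) gives the converse. ∎

*Proof of Corollary 2.* If all the correlations vanish, then $\hat\Theta_M=\hat\Theta$ for every $M$, and Theorem 2(a) applies.

Otherwise, relabel and change a sign so that $\tau=\psi_1$ has $\rho>0$. Take $\psi^*=(0,1,\dots,1)$. As $(\hat\psi,\hat\sigma)\to(\psi^*,0)$, we have $\mathrm{RSS}_M/\hat\sigma^2\to\infty$ for every $M\not\subset\{1\}$. So near this point only $\varnothing$ and $\{1\}$ can be selected.

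Since $\mathrm{RSS}_{\{1\}}=\hat\sigma^2(m+x^2)$, the choice between them is made by comparing $|x|$ with some $q>0$. Thus (1) is locally equal to a member $C_S$ of $\mathcal R$. For $|x|<q$, the section of $S$ at $x$ has endpoints
$$\rho x\pm c\sqrt{m+x^2}\qquad\text{or}\qquad\rho x\pm c,\tag{7}$$
where $c>0$. Hence $S$ is not $T_1$-symmetric.

If $\max(-q,\,q-\rho t_0)<x<q$ and $e<-t_0/2$, then $x-2\rho e>q$. So $T_2$-symmetry would make $-t_0$ an endpoint of the section for almost every such $x$. This is impossible, because the functions in (7) are analytic and nonconstant. All parts of Theorem 1 therefore apply. ∎

## Appendix D: Proof of Theorem 3

Corollary 2 covers $\rho\ne0$. For $\rho=0$, use the canonical form of Appendix B with $Z_1=\hat\tau/\sqrt{v_{22}}$. Put
$$r=|v|,\qquad\kappa=t(m)^2/m,\qquad\kappa'=t(m+1)^2/(m+1),\qquad q_1=q/\sqrt m.$$
When $|z_1|>q_1r$, the naive interval is $\{g^2\le\kappa r^2\}$. Otherwise it is $\{g^2\le\kappa'(r^2+z_1^2)\}$. Condition (2) reads $\kappa'(1+q_1^2)\ge\kappa$.

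*Case 1: condition (2) holds.* Let $\varphi$ be the indicator of the naive interval, and let $\varphi+u$ be at least as good in coverage and expected length. Define
$$s=\{r^2+\min(\kappa r^2,g^2)\}^{1/2},\qquad\omega=\sqrt{1+\kappa}/q_1.$$
Wherever $\varphi$ differs from the indicator of $I$, we have $r\ge|z_1|/q_1$ and $g^2\ge\min\{\kappa r^2,\kappa'(r^2+z_1^2)\}$. By (2), these inequalities imply $s\ge\omega|z_1|$.

Now consider a point with $|z_1|>q_1r$, say with $z_1>0$. It satisfies $s<\omega z_1$. Choose $\delta_1=z_1+\omega s$ and $\delta_l=z_l$ for $l>1$. In the coordinates $(z,s)$, the distance from $(\delta,0)$ to this point is $s\sqrt{1+\omega^2}$. The distance from $(\delta,0)$ to the half-space $\{s\ge\omega z_1\}$ is $\omega\delta_1/\sqrt{1+\omega^2}$, which is larger.

Since $\ell=|z-\delta|^2+s^2$, the point lies in an open set $\{\ell<\ell_1\}$ on which $\varphi$ is the indicator of $I$. Lemma 4 and a countable covering give $u=0$ almost everywhere on $\{|z_1|>q_1r\}$.

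Hence, almost everywhere on $\{u\ne0\}$, the procedure $\varphi$ is the usual interval of the submodel $\delta_1=0$. Apply Lemma 4 in that submodel, with $Z_1$ adjoined to $V$, with $\kappa'$ in place of $\kappa$, and with $\ell_1=\infty$. We obtain $u=0$ almost everywhere.

*Case 2: condition (2) fails.* Condition on $Z_1$, and first suppose that $|Z_1|=1$. Put $\lambda=1/(2\sigma^2)$. Up to positive factors, the conditional expected length and coverage are the integrals of $e^{-\lambda r^2}$ and $e^{-\lambda(g^2+r^2)}$ over the accepted pairs $(g,r)$, with respect to $r^{m-1}dg\,dr$.

As $r$ increases through $r_0=1/q_1$, the half-length jumps down from $g_0=\sqrt\kappa\,r_0$ to $g_1=\sqrt{\kappa'(r_0^2+1)}$. Remove a small set of accepted pairs near $(g_0,r_0)$ with $r<r_0$. Add a set of rejected pairs of the same positive measure near $(g_1,r_0)$ with $r>r_0$.

If the sets are small enough, every added pair has larger $r$ and smaller $g^2+r^2$ than every removed pair. So expected length strictly decreases and coverage strictly increases, for every $\lambda$. For other nonzero values of $Z_1$, dilate both sets by $|Z_1|$. The resulting procedure dominates the naive interval. ∎

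## References

BLYTH, C.R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, **22**, 22–42.

BROWN, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, **42**, 855–903.

BROWN, L.D. & COHEN, A. (1995). Complete classes for confidence set estimation. *Statistica Sinica*, **5**, 291–301.

COHEN, A. (1968). A note on the admissibility of pooling in the analysis of variance. *Annals of Mathematical Statistics*, **39**, 1744–1746.

JOSHI, V.M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Annals of Mathematical Statistics*, **40**, 1042–1067.

KABAILA, P. & GIRI, K. (2009). Confidence intervals in regression utilizing prior information. *Journal of Statistical Planning and Inference*, **139**, 3419–3429.

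KABAILA, P., GIRI, K. & LEEB, H. (2010). Admissibility of the usual confidence interval in linear regression. *Electronic Journal of Statistics*, **4**, 300–312.

KABAILA, P. & LEEB, H. (2006). On the large-sample minimal coverage probability of confidence intervals after model selection. *Journal of the American Statistical Association*, **101**, 619–629.

KIEFER, J. & SCHWARTZ, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Annals of Mathematical Statistics*, **36**, 747–770.

LEEB, H. & KABAILA, P. (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown variance case. *Journal of the Royal Statistical Society, Series B*, **79**, 801–813.

LEHMANN, E.L. & STEIN, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. *Annals of Mathematical Statistics*, **19**, 495–516.

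LINDENSTRAUSS, J. (1966). A short proof of Liapounoff's convexity theorem. *Journal of Mathematics and Mechanics*, **15**, 971–972.

SCLOVE, S.L., MORRIS, C. & RADHAKRISHNAN, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Annals of Mathematical Statistics*, **43**, 1481–1490.

STEIN, C. (1955). A necessary and sufficient condition for admissibility. *Annals of Mathematical Statistics*, **26**, 518–522.

WIDDER, D.V. (1941). *The Laplace Transform*. Princeton, NJ: Princeton University Press.
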